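\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\att}{\rightsquigarrow}

\title{Tight Bounds on Assumption Selection in Backtracking\\ for Bipolar Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karamlou, \v{C}yras and Toni enumerate the preferred extensions of a bipolar Assumption-Based Argumentation framework by backtracking, guided by a heuristic that selects the next assumption. They give $O(2^n)$ as the worst case for $n$ assumptions. We determine how much a better heuristic can achieve, for a version of their algorithm with small corrections. Every heuristic yields a search tree with at most $3^{n/2}$ leaves, and some frameworks force that many. Our main result concerns frameworks that admit a tree with at most $n$ leaves. For every $\varepsilon\in(0,1/3)$, it is NP-hard to tell them from frameworks that require $3^{(1/3-\varepsilon)n}$ leaves, even when the preferred extension is unique. Unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time heuristic that sees only the framework and the current branch produces that many leaves on some of them. The same holds for quasi-polynomial time under the corresponding assumption, and we give a quasi-polynomial-time heuristic that matches the constant $1/3$. Finally, with one more pruning test, these frameworks can be solved in quasi-polynomial time.
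\end{abstract}

\section{Introduction}

Bipolar argumentation models debates in which positions can support as well as attack one another. Several of its formalisms are instances of bipolar Assumption-Based Argumentation (\emph{bipolar ABA}) \cite{CST17}. The cost of computing extensions in bipolar ABA therefore matters for all of them.

Karamlou, \v{C}yras and Toni \cite{KCT19} classified the reasoning problems of bipolar ABA and, building on \cite{NAD16}, designed backtracking algorithms for enumerating extensions. Their main algorithm (Algorithm~2 in \cite{KCT19}) enumerates preferred extensions. It shortens the search by \emph{propagating} assumptions that have to be accepted and by branching on an \emph{influential} assumption, one that occurs in the most rules. They quote a worst case of $O(2^n)$ and show that no algorithm is output-polynomial unless $\mathsf{P}=\mathsf{NP}$. This leaves two questions about the choice of assumption. Can a better heuristic improve the worst case? And when good choices would keep the search small, can an efficient heuristic find them?

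In this paper, we answer both questions, after making small corrections to the algorithm that do not affect our lower bounds. The worst-case search tree has $\Theta(3^{n/2})$ leaves, whichever heuristic is used. On frameworks that admit a tree with at most $n$ leaves, influential assumptions can still lead to $\Theta(3^{n/2})$ leaves. A quasi-polynomial-time heuristic reduces this to $3^{n/3+o(n)}$. No such heuristic improves the constant $1/3$, unless NP has randomised quasi-polynomial-time algorithms. Here a heuristic sees the framework and the current branch.

Behind the last statement is an NP-hard gap between linear and exponential trees. This separates the algorithm from DPLL search on unsatisfiable formulas, where such a gap can be decided in quasi-polynomial time \cite{BP96}. The cause is that propagation acts only on assumptions that have not yet been branched on, so an early rejection can disable it for good. We show that a pruning test which detects this removes the exponential factor.

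Section~\ref{sec:background} fixes the algorithm and the measure of cost. Section~\ref{sec:results} proves the worst-case bound and the hardness results. Section~\ref{sec:algorithms} gives the matching heuristic and the pruning test. We compare with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

\subsection{Argumentation}

We follow \cite{CST17,KCT19}. A (finite) \emph{bipolar ABA framework} $\F$ consists of a language, a non-empty set $\A$ of sentences called \emph{assumptions}, a \emph{contrary} $\overline{\alpha}$ for each $\alpha\in\A$, and rules of the forms $\beta\leftarrow\alpha$ and $\overline{\beta}\leftarrow\alpha$ with $\alpha,\beta\in\A$. Throughout, $n=|\A|$.

A set $A\subseteq\A$ \emph{derives} the sentences reachable from its members by a possibly empty chain of rules. Its \emph{closure} $\Cl(A)$ is the set of assumptions it derives, and $A$ is \emph{closed} if $\Cl(A)=A$. We write $\Cl(\alpha)$ for $\Cl(\{\alpha\})$. The set $A$ \emph{attacks} a set $B$ if it derives the contrary of a member of $B$. It is \emph{admissible} if it is closed, does not attack itself, and attacks every closed set that attacks it. The \emph{preferred extensions} are the maximal admissible sets.

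Write $\alpha\att\beta$, and call $\alpha$ an \emph{attacker} of $\beta$, if $\{\alpha\}$ attacks $\Cl(\beta)$. Two assumptions, possibly equal, \emph{clash} if one is an attacker of the other. Since derivations are chains,
\begin{equation}\label{eq:mono}
\alpha'\in\Cl(\alpha),\quad \beta'\in\Cl(\beta),\quad \alpha'\att\beta'
\qquad\Longrightarrow\qquad \alpha\att\beta .
\end{equation}
For the same reason, a set attacks $B$ iff one of its members does. Hence $E$ is admissible iff it is closed, no two of its members clash, and every attacker of a member of $E$ has an attacker in $E$.

\subsection{The Backtracking Algorithm}\label{sec:algorithm}

A \emph{labelling} gives each assumption one of the labels IN, OUT, MUST\_OUT, UNDEC and BLANK. We call an assumption \emph{blocked} if it is OUT or MUST\_OUT, and \emph{rejected} if it is blocked or UNDEC.

\begin{definition}\label{def:labelling}\leavevmode
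\begin{itemize}
\item The \emph{initial labelling} makes $\alpha$ UNDEC if $\alpha\att\alpha$, and BLANK otherwise.
\item The \emph{left-transition} on a BLANK $\alpha$ labels $\Cl(\alpha)$ IN and every $\gamma$ with $\alpha\att\gamma$ OUT. It then labels MUST\_OUT every attacker of $\alpha$ that is not OUT.
\item The \emph{right-transition} on a BLANK $\alpha$ labels UNDEC every BLANK $\beta$ with $\alpha\in\Cl(\beta)$.
\item \emph{Propagation} applies the left-transition to the first BLANK assumption whose attackers are all blocked, for as long as there is one.
\item A labelling is \emph{terminal} if nothing is BLANK. It is \emph{hopeless} if some MUST\_OUT assumption has no BLANK attacker.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{search tree} of $\F$ is a binary tree of labellings. Its root is the initial labelling after propagation. Its leaves are exactly its terminal or hopeless nodes. At every other node a BLANK assumption $\alpha$ is \emph{selected}. The left child results from the left-transition on $\alpha$ followed by propagation, and the right child from the right-transition on $\alpha$. We write $\opt(\F)$ for the least number of leaves in a search tree of $\F$.
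\end{definition}

The algorithm visits the leaves from left to right. At each leaf that is not hopeless, it records the set of IN assumptions, unless a recorded set contains it.

A \emph{heuristic} is a procedure that, given $\F$ and the branch leading to a node, selects the assumption for that node. Its running time is the time per selection. If it is randomised, it uses fresh random bits at each node, and we count the expected number of leaves. The \emph{influential} heuristic of \cite{KCT19} selects a BLANK assumption that occurs in the most rules.

\paragraph{Relation to the printed algorithm.}
We correct two misprints in \cite{KCT19}. Propagation should test the labels of the attackers, and a left-transition should not overwrite the OUT labels it has just assigned. We also make three changes:
\begin{enumerate}
\item the propagation and hopelessness tests consider attacks on the closure of an assumption;
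\item MUST\_OUT attackers count as unavailable in the hopelessness test;
\item right-transitions relabel only BLANK assumptions.
\end{enumerate}
Some change is needed. With the rules $c\leftarrow b$ and $\overline{c}\leftarrow a$, nothing attacks $\{b\}$. The printed propagation may thus accept $b$ and lose the preferred extension $\{a\}$.

Our upper bounds are for Definition~\ref{def:labelling}. Our lower bounds use frameworks on which the three changes have no effect. The printed algorithm also tests hopelessness before propagating. This does not alter the shape of the tree, since hopeless labellings stay hopeless by Lemma~\ref{lem:invariants} below.

\subsection{Elements of Complexity}

Logarithms are binary. \emph{Quasi-polynomial} time means $2^{(\log N)^{O(1)}}$ on inputs of size $N$, and $\mathsf{RQP}$ denotes the quasi-polynomial analogue of $\mathsf{RP}$. The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, satisfiability of 3-CNF formulas with $v$ variables and $m$ clauses cannot be decided in time $O(2^{\delta(v+m)})$ \cite{IPZ01}.

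\section{Complexity Results}\label{sec:results}

Table~\ref{tab:summary} summarises our bounds. We begin with basic facts about the algorithm, then treat the worst case, and then the hardness of selection.

\begin{table}[h]
\centering
\caption{Worst-case number of leaves. The lower bound marked $*$ holds for infinitely many $n$, for each $\varepsilon>0$, assuming $\mathsf{NP}\not\subseteq\mathsf{RQP}$. The other bounds are unconditional.}
\label{tab:summary}
\medskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Heuristic} & \textbf{All frameworks} & \textbf{Frameworks with $\opt\le n$}\\ \hline
optimal & $\Theta(3^{n/2})$ & $\le n$\\ \hline
influential & $\Theta(3^{n/2})$ & $\Theta(3^{n/2})$\\ \hline
any quasi-polynomial-time & $\Theta(3^{n/2})$ & $\ge 3^{(1/3-\varepsilon)n}$\ \ $*$\\ \hline
that of Corollary~\ref{cor:tight} & $\Theta(3^{n/2})$ & $\le 3^{n/3+O(\log^2 n)}$\\ \hline
\end{tabular}
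\end{table}

\subsection{Prerequisite Results}\label{sec:prereq}

\begin{lemma}\label{lem:invariants}
Along any sequence of transitions from the initial labelling:
\begin{enumerate}
\item[(a)] the IN assumptions form a closed set, and no two of them clash;
\item[(b)] an assumption is OUT iff it has an IN attacker, and is blocked iff it clashes with an IN assumption;
\item[(c)] $\gamma$ is rejected if $\gamma\att\gamma$ or if $\Cl(\gamma)$ contains a rejected assumption;
\item[(d)] the properties of being IN, blocked and rejected are never lost.
\end{enumerate}
Moreover, (e) at each node of a search tree, every BLANK assumption has a BLANK or UNDEC attacker.
\end{lemma}

\begin{proof}
Initially, (a) and (b) are trivial, and (c) follows from \eqref{eq:mono}.

For a right-transition on $\alpha$, only (c) needs checking. If $\Cl(\gamma)$ contains a newly rejected assumption, then it contains $\alpha$. So $\gamma$ is not IN, by (a), and is rejected after the transition.

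Consider a left-transition on $\alpha$. By (b) and (c), $\alpha$ clashes neither with itself nor with an IN assumption, and $\Cl(\alpha)$ has no rejected member. By \eqref{eq:mono}, adding $\Cl(\alpha)$ to the IN assumptions creates no clash. This gives (a) and (d). By \eqref{eq:mono} again, $\alpha'\att\gamma$ implies $\alpha\att\gamma$, and $\gamma\att\alpha'$ implies $\gamma\att\alpha$, for all $\alpha'\in\Cl(\alpha)$. This gives (b). If a member of $\Cl(\gamma)$ clashes with $\alpha$, then so does $\gamma$, which gives (c).

Propagation establishes (e), and right-transitions preserve it.
\end{proof}

\begin{proposition}\label{prop:correct}
With any heuristic, the algorithm records exactly the preferred extensions. On the branch leading to a preferred extension, every UNDEC assumption always has an attacker that is not blocked.
\end{proposition}

\begin{proof}
A leaf that is not hopeless is terminal and has no MUST\_OUT assumption. Its IN set is admissible by Lemma~\ref{lem:invariants}.

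Let $E$ be preferred, and follow the branch that turns left exactly at members of $E$. We claim that $E$ always contains all IN assumptions and no rejected one. This holds initially, and is preserved by left-transitions on members of $E$ and right-transitions on non-members. While it holds, every blocked assumption clashes with a member of $E$, and so has an attacker in $E$. In particular, the labelling is not hopeless.

Now let $\alpha$ be BLANK or UNDEC, with all its attackers blocked. Then $\alpha$ is not its own attacker and has no attacker in $E$. As $E$ is admissible, $\alpha$ is not an attacker of a member of $E$ either. Every attacker of $\alpha$ has an attacker in $E$, so $E\cup\Cl(\alpha)$ is admissible by \eqref{eq:mono}. Hence $\alpha\in E$. This shows that propagation preserves the claim, and that $\alpha$ is not UNDEC. The branch therefore ends in a leaf that is not hopeless and has IN set $E$.

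Finally, the branch to any other leaf whose IN set is contained in $E$ leaves this branch by turning right. That leaf is visited later and is not recorded.
\end{proof}

Our constructions use \emph{guarded frameworks}. Their assumptions are \emph{free} assumptions, \emph{guards}, and one further assumption $z$. Each has its own fresh contrary. Every guard $g$ comes with two sets of free assumptions, its \emph{defenders} and its \emph{targets}. The rules are $\overline{z}\leftarrow z$ and, for each guard $g$,
\[
z\leftarrow g,\qquad
\overline{g}\leftarrow\alpha\ \text{ for each defender }\alpha,\qquad
\overline{\beta}\leftarrow g\ \text{ for each target }\beta .
\]
The following facts are immediate from Definition~\ref{def:labelling}.
\begin{itemize}
\item Exactly the free assumptions are initially BLANK. A free assumption is rejected only by a right-transition on itself.
\item A guard is OUT if a defender is IN. Otherwise it is MUST\_OUT if a target is IN, and UNDEC if not. The assumption $z$ stays UNDEC.
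\item A BLANK assumption is propagated exactly when all guards targeting it are blocked.
\item A labelling is hopeless iff all defenders of some MUST\_OUT guard are rejected.
\end{itemize}
These facts also hold without the three changes of Section~\ref{sec:algorithm}. Indeed, a free assumption has trivial closure and lies in no other closure. The assumptions attacking $\{g\}$ are the defenders of $g$, and these are never MUST\_OUT.

\subsection{The Worst Case}

Call a set $J$ of vertices of a graph \emph{matchable} if its members can be assigned pairwise distinct neighbours.

\begin{lemma}\label{lem:matchable}
A simple graph on $n$ vertices has at most $3^{n/2}$ matchable independent sets.
\end{lemma}

\begin{proof}
Isolated vertices lie in no matchable set, so we may assume there are none. The vertices can then be partitioned into stars, each consisting of a \emph{centre} and $s\ge1$ neighbours of it, its \emph{tips}. (Take a minimal edge cover.) Choose such a partition with the least \emph{excess}, defined as the sum of $\max(s-3,0)$ over the stars.

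Define the \emph{heavy} stars inductively. A star with at least four tips is heavy. A star with three tips is heavy if its centre is adjacent to a tip of a heavy star. We claim that every neighbour $w$ of a tip $y$ of a heavy star is the centre of a heavy star.

Suppose not. Take a shortest sequence $S_0,\dots,S_j$ of heavy stars such that $S_0$ has at least four tips, $y\in S_j$, and for each $i<j$ a tip of $S_i$ is adjacent to the centre of $S_{i+1}$. Move each of these $j$ tips to the next star. The excess is unchanged, and $y$ now lies in a star with at least four tips. There are three cases.
\begin{itemize}
\item If $w$ is a centre, then its star was not heavy and so has at most two tips. Move $y$ to it.
\item If $w$ is the only tip of its star, make $w$ the centre and move $y$ to that star.
\item Otherwise, remove $y$ and $w$ from their stars and let them form a new star.
\end{itemize}
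In each case every star keeps a tip and the excess drops. This contradiction proves the claim.

Let there be $h$ heavy stars, with union $W$, and let $J$ be matchable and independent. By the claim, the tips in $J\cap W$ are assigned distinct heavy centres, and these lie outside $J$. Hence $|J\cap W|\le h$. The number of possible sets $J\cap W$ is thus at most
\[
\sum_{\substack{J'\subseteq W\\ \text{independent}}}2^{\,h-|J'|}
\ \le\ \prod_{\text{heavy stars}}2\left((3/2)^s+1/2\right).
\]
Each factor is at most $3^{(s+1)/2}$. For $s=3$ this reads $7.75\le9$, and increasing $s$ by one multiplies the factor by at most $3/2<\sqrt3$.

Any other star has $s\le3$, and $J$ meets it in one of at most $2^s+1\le3^{(s+1)/2}$ ways. Multiplying over all stars gives $3^{n/2}$.
\end{proof}

\begin{theorem}\label{thm:worst}
Every search tree has at most $3^{n/2}$ leaves. For every even $n$, there is a framework all of whose search trees have exactly $3^{n/2}$ leaves.
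\end{theorem}

\begin{proof}
\emph{Upper bound.} Join two distinct assumptions by an edge if they clash. For a leaf, let $J$ be the set of selected assumptions at which its branch turns left. Distinct leaves have distinct sets $J$, because an assumption at which a branch turns right is never selected again. Each $J$ is independent by Lemma~\ref{lem:invariants}(a).

When $\alpha\in J$ is selected, it has an attacker that is not blocked, by (e), and this attacker differs from $\alpha$, by (c). The left-transition blocks it permanently. These attackers are therefore distinct for distinct members of $J$. So $J$ is matchable, and Lemma~\ref{lem:matchable} applies.

\emph{Lower bound.} Take $n/2$ pairs $a_i,b_i$ with rules $\overline{a_i}\leftarrow b_i$ and $\overline{b_i}\leftarrow a_i$. Nothing is ever MUST\_OUT or propagated. Whatever happens elsewhere, each pair has three outcomes: left at the first member selected, right and then left, or right twice.
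\end{proof}

The influential heuristic comes within a constant factor of this bound even when a small tree exists.

\begin{proposition}\label{prop:influential}
For every odd $n\ge7$, there is a framework with $\opt\le n$ on which the influential heuristic produces at least $3^{(n-5)/2}$ leaves.
\end{proposition}

\begin{proof}
Let $M=(n-5)/2$. Take the guarded framework with free assumptions $w$ and $a_i,b_i$ for $i\le M$, and with three guards:
\begin{itemize}
\item $g$ has defender $w$ and targets all $a_i,b_i$;
\item $g'$ has no defender and targets $w$;
\item $g''$ has all $a_i,b_i$ as defenders and has no target.
\end{itemize}
Add the rules $\overline{a_i}\leftarrow b_i$ and $\overline{b_i}\leftarrow a_i$. These mutual attacks create no MUST\_OUT labels.

If $w$ is selected first, its left child is hopeless because of $g'$. Every later left child is hopeless because of $g$. This tree has $2M+2$ leaves.

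However, $w$ occurs in fewer rules than any $a_i$ or $b_i$, whether or not contraries are counted. So the influential heuristic selects it last. While $w$ is BLANK, no labelling is hopeless and nothing is propagated. The tree thus realises all $3^M$ outcomes of the pairs.
\end{proof}

Adding an isolated assumption extends both examples to the other parity of $n$.

\subsection{Hardness of Selection}

Let $\varphi$ be a CNF formula with $v\ge1$ variables and $m$ clauses, all non-empty, and let $M\ge1$. We define a guarded framework $\F_{\varphi,M}$. Its free assumptions are the $2v$ literals, a \emph{trigger} $t$, a \emph{key} $k$, and pairs $p_i,q_i$ for $i\le M$. Its guards are as follows, where $\neg\ell$ is the complement of the literal $\ell$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Guard} & \textbf{Defenders} & \textbf{Targets}\\ \hline
$g_\ell$, for each literal $\ell$ & $\neg\ell$ and $t$ & $\ell$\\
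$g_t$ & $t$ and all literals & $t$\\
$g_C$, for each clause $C$ & the literals of $C$ & $k$\\
$g_k$ & $t$ & $k$\\
$g_0$ & $t$ and all literals & all $p_i$ and $q_i$\\
$u_i$, for each $i\le M$ & $p_i$, $q_i$ and $k$ & $p_i$ and $q_i$\\ \hline
\end{tabular}
\end{center}

The framework has $n=3M+4v+m+6$ assumptions. The free assumptions form an admissible set, because every guard has a defender. Every other assumption clashes with itself. So the free assumptions form the unique preferred extension, whatever $\varphi$ is.

The idea is that the pairs generate $3^M$ leaves unless the key is propagated or $g_0$ loses its defenders. To avoid this, the search has to reject a literal of every variable before selecting the trigger, and yet keep a literal of every clause.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\opt(\F_{\varphi,M})\le n$.
\end{lemma}

\begin{proof}
Every free assumption is a target, so nothing is propagated at the root. Fix a satisfying assignment. Along the rightmost branch, select the false literals, then $t$, then the true literals, then $k$, and then all $p_i,q_i$. We show that every left child is a leaf.

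After the left-transition on a false literal, $g_t$ is OUT, so propagation makes $t$ IN. Once $t$ is IN, in this way or by its own left-transition, $g_0$, $g_k$ and all $g_\ell$ are OUT. All BLANK literals are then propagated. They include the true literals, so every $g_C$ becomes OUT and $k$ is propagated. Then every $u_i$ is OUT, and all $p_i,q_i$ are propagated. The labelling is terminal.

The left children of a true literal $\ell$, of $k$, and of $p_i$ or $q_i$ are hopeless because of $g_\ell$, $g_k$ and $g_0$, respectively. The tree has $2v+2M+3\le n$ leaves.
\end{proof}

For the converse, we define a walk down an arbitrary search tree of $\F_{\varphi,M}$. It depends on a vector $s\in\{1,2,3\}^M$.
\begin{enumerate}
\item At $k$, turn right.
\item At $p_i$ or $q_i$, turn left iff this is the $s_i$-th selection from that pair on the branch.
\item At a literal, turn right, except as specified in step 4(A).
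\item At $t$, let $W$ be the set of literals that are not rejected.
\begin{enumerate}
\item[(A)] If $W$ contains both literals of some variable, let $x$ be the first such variable. Turn right, and from now on turn left at $x$ and at $\neg x$.
\item[(B)] Otherwise, if some clause has no literal in $W$, turn left.
\item[(C)] Otherwise, stop and report \emph{success}.
\end{enumerate}
\end{enumerate}
In case (C), $W$ is consistent and meets every clause, so $\varphi$ is satisfiable.

\begin{lemma}\label{lem:walk}
In a search tree of $\F_{\varphi,M}$ with $L$ leaves, the walk fails to report success for at most $L$ vectors $s$.
\end{lemma}

\begin{proof}
Consider a walk that does not report success. We first show that it never makes $k$ IN and never meets a hopeless labelling. The guards $g_t$ and $u_i$ are never MUST\_OUT, since their targets are also defenders. Until $k$ is IN, the guards $g_k$ and $g_C$ are not MUST\_OUT either. So $k$ can be propagated only if $t$ is IN and every clause has an IN literal.

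\emph{Before $t$ is selected.} Neither $t$ nor a literal can be propagated until $t$ or some literal is IN. The walk turns right at literals, so none of them is IN and $t$ stays BLANK. Hence $k$ is not IN. Only $g_0$ can be MUST\_OUT, and it has the BLANK defender $t$. Thus the walk does not end before $t$ is selected.

\emph{Case (A).} The trigger is rejected, so $k$ never becomes IN. A literal can now be propagated only if its complement is IN. So no literal other than $x$ and $\neg x$ becomes IN. Only $g_0$, $g_x$ and $g_{\neg x}$ can be MUST\_OUT. Each has $x$ or $\neg x$ as a defender, and these two are never rejected.

\emph{Case (B).} All literals of some clause are rejected, so $k$ never becomes IN. The trigger is IN, so $g_0$ and all $g_\ell$ are OUT. Nothing is MUST\_OUT from this point on.

The walk therefore ends in a terminal labelling in which $k$ is not IN. Consequently, neither member of a pair $p_i,q_i$ is propagated unless the other is IN. So one member is selected on the branch, and if the walk turns right there, the other is selected too. The turns taken at these selections determine $s_i$. Distinct failing vectors thus lead to distinct leaves.
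\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1/3$. The following hold even for frameworks with exactly one preferred extension and $O(n)$ rules.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $\opt(\F)\le n$ from $\opt(\F)\ge3^{(1/3-\varepsilon)n}$.
\item[(b)] Unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time heuristic, deterministic or randomised, produces at least $3^{(1/3-\varepsilon)n}$ leaves on arbitrarily large frameworks with $\opt(\F)\le n$. Unless $\mathsf{NP}\subseteq\mathsf{RQP}$, so does every quasi-polynomial-time heuristic.
\item[(c)] Assuming ETH, there is a $\delta>0$ such that no deterministic procedure constructs a search tree in total time $O(2^{\delta n})$ for all frameworks with $\opt(\F)\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a 3-CNF formula $\varphi$, put $w=4v+m+6$ and $M=\lceil w/\varepsilon\rceil$. Then $\F=\F_{\varphi,M}$ is computable in polynomial time and has $n=3M+w=O(v+m)$ assumptions and $O(n)$ rules. As $\varepsilon n\ge3w$,
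\[
M=(n-w)/3\ \ge\ (1/3-\varepsilon)n+1 .
\]

(a) If $\varphi$ is satisfiable, then $\opt(\F)\le n$ by Lemma~\ref{lem:yes}. Otherwise all $3^M$ walks fail in every search tree, and $\opt(\F)\ge3^M$ by Lemma~\ref{lem:walk}.

(b) Suppose that a heuristic produces fewer than $3^{(1/3-\varepsilon)n}$ leaves on all sufficiently large frameworks of this kind with $\opt\le n$. Draw $s$ uniformly at random and perform the walk, calling the heuristic only at the at most $n$ internal nodes visited. Accept iff the walk reports success.

An unsatisfiable formula is never accepted. For a sufficiently large satisfiable formula, Lemmas~\ref{lem:yes} and~\ref{lem:walk} bound the probability of failure by $3^{(1/3-\varepsilon)n}/3^M\le1/3$. (For a randomised heuristic, apply Lemma~\ref{lem:walk} to each tree and average.) Thus 3-SAT is in $\mathsf{RP}$ or $\mathsf{RQP}$, according to the running time of the heuristic.

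(c) Use the construction with $\varepsilon=1/6$, and let $\delta<1/6$. Run the procedure on $\F$ for its allotted time. For large $n$, it completes a search tree iff $\varphi$ is satisfiable, by the proof of (a). This decides 3-SAT in time $2^{O(\delta(v+m))}$ up to polynomial factors, which contradicts ETH for small enough $\delta$.
\end{proof}

Part (c) covers selection methods that preprocess the framework or learn from earlier branches, at the price of an unspecified exponent.

\section{Algorithms}\label{sec:algorithms}

We now show that the constant $1/3$ in Theorem~\ref{thm:main} is the right one for quasi-polynomial time. We then show how a change to the algorithm avoids the lower bound.

\subsection{Selection by Rank}

An \emph{assignment} is a pair $\rho=(I,X)$ of disjoint subsets of $\A$. It \emph{refines} $(I',X')$ if $I'\subseteq I$ and $X'\subseteq X$. The \emph{choices} of a branch are the assignment whose two parts hold the selected assumptions at which the branch turns left and right. For a labelling $\Lab$, let $\rho(\Lab)$ consist of its IN assumptions and its rejected assumptions.

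Let $Q$ be a property of assignments that is decidable in polynomial time and preserved by refinement. A \emph{$Q$-tree} for $\rho$ starts at $\rho$, repeatedly splits by putting an unassigned assumption into $I$ or into $X$, and has only leaves satisfying $Q$. Following \cite{EH89}, a leaf has \emph{rank} $0$, and a node whose children have ranks $r_1\le r_2$ has rank $\max(r_1+1,r_2)$. A tree with $L$ leaves has rank at most $\log L$. The \emph{$Q$-rank} of $\rho$ is the least rank of a $Q$-tree for it.

The next lemma is the argument of \cite{EH89,BP96}, stated for our setting.

\begin{lemma}\label{lem:rank}
Whether an assignment has $Q$-rank at most $r$ can be decided in time $n^{O(r+1)}$. If $(\emptyset,\emptyset)$ has $Q$-rank $r$, then selections can be made in time $n^{O(r+1)}$ each, without knowing $r$, so that the search tree has at most $(n+1)^r$ leaves when cut off at the nodes $\Lab$ for which $\rho(\Lab)$ satisfies $Q$.
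\end{lemma}

\begin{proof}
Restricting a $Q$-tree for $\rho$ to a refinement of $\rho$ gives a $Q$-tree of no larger rank. So refinement does not increase $Q$-rank.

Suppose that $\rho$ does not satisfy $Q$. If its $Q$-rank is at most $r$, then some split has a side of $Q$-rank at most $r-1$. Given any such split, $\rho$ has $Q$-rank at most $r$ iff the other side does. The test for $r$ thus needs at most $2n^2$ tests for $r-1$, which gives the time bound.

At a node $\Lab$, compute the $Q$-rank $r'\le r$ of $\rho(\Lab)$ by trying $0,1,2,\dots$ in turn. If $r'\ge1$, select an assumption whose split has a side of $Q$-rank less than $r'$. It is unassigned, hence BLANK. The assignments of the two children refine the two sides. By induction on the number $b$ of BLANK assumptions, the cut-off tree below $\Lab$ has at most $b^{r'-1}+b^{r'}\le(b+1)^{r'}$ leaves.
\end{proof}

\subsection{A Matching Heuristic}

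We use rank to remove all clashes among BLANK assumptions. The following lemma handles what remains.

\begin{lemma}\label{lem:clashfree}
If no two BLANK assumptions clash at a node, then selections below it can be made in polynomial time so that its subtree has at most $3^{n/3}$ leaves.
\end{lemma}

\begin{proof}
Associate with each node of the subtree a hypergraph, in which edges may be repeated. Its vertices are the UNDEC attackers of BLANK assumptions. Each BLANK assumption $\alpha$ contributes one edge, consisting of its UNDEC attackers. Edges are non-empty by Lemma~\ref{lem:invariants}(e).

An assumption that becomes UNDEC in the subtree was BLANK, so it is not an attacker of any BLANK assumption. Hence vertices and edges only disappear as we descend. Selecting an edge removes it in both children. In the left child, its vertices disappear too, and so do all edges contained in it.

Let $b$ and $u$ be the numbers of edges and vertices, and let $c=3^{1/3}>1.44$. We achieve at most $c^{b+u}\le c^n$ leaves, by induction on $b+u$. This is trivial at a leaf. At other nodes, use the first case that applies.

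\emph{Case 1: some edge has at least three vertices.} Select it. Then $b+u$ drops by at least $4$ on the left and $1$ on the right, and $c^{-4}+c^{-1}=4/(3c)<1$.

\emph{Case 2: some vertex $x$ lies in $j$ edges of size one and $d$ edges of size two, where $j\ge1$ or $d\le4$.} Going right, select these $d$ edges and then these $j$ edges, skipping any that have disappeared. The left child of the $i$-th edge of size two has lost at least $i+j$ edges and two vertices. The remaining left children and the last right child have lost $x$ and all $d+j$ edges. It suffices to show that
\[
\sum_{i=1}^{d}c^{-(i+j+2)}+(j+1)c^{-(d+j+1)}
=(1-c^{-d})\,\frac{c^{-(j+2)}}{c-1}+c^{-d}\,\frac{j+1}{c^{\,j+1}}
\]
is at most $1$. The second fraction is at most $1$, since $i\le3^{i/3}$ for all positive integers $i$. If $j\ge1$, the first fraction is at most $1/(3(c-1))<1$, and we are done. If $j=0$, the first fraction exceeds the second, so the expression is largest at $d=4$. There it equals $\frac49+\frac1{3c}+\frac2{3c^2}<0.998$.

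\emph{Case 3: all edges have size two and every vertex lies in at least five.} Then $b\ge5u/2$. In the whole subtree below this node, select an edge of size two if there is one, and any edge otherwise. We show by a separate induction that this gives at most $(4/3)^b\,3^{u/2}$ leaves.

An edge of size two preserves this bound, because $\frac34\cdot\frac13+\frac34=1$. If all edges have size one, let $b_x$ be their number at the vertex $x$. A branch turns left at no more than one of them. So there are at most $\prod_x(1+b_x)$ leaves, and $1+b_x\le\frac{27}{16}(4/3)^{b_x}<\sqrt3\,(4/3)^{b_x}$.

Finally, $b\ge5u/2$ gives
\[
(4/3)^b\,3^{u/2}=c^{b+u}\Bigl(\frac{4}{3c}\Bigr)^{b}3^{u/6}
\le c^{b+u}\Bigl(\frac{2^{30}}{3^{19}}\Bigr)^{u/6}\le c^{b+u}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic heuristic that runs in time $n^{O(1+\log\opt(\F))}$ and produces at most $2(n+1)^{\log\opt(\F)}\,3^{n/3}$ leaves.
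\end{theorem}

\begin{proof}
For $\rho=(I,X)$, let $D(\rho)$ be the least set $D$ such that:
\begin{enumerate}
\item[(i)] $\gamma\in D$ if $\gamma\att\gamma$, or $\Cl(\gamma)$ meets $X$, or $\gamma$ clashes with a member of $I$;
\item[(ii)] $\gamma\in D$ if $\beta\att\gamma$ for some $\beta$ whose attackers all lie in $D$.
\end{enumerate}
Call $\rho$ \emph{settled} if $D(\rho)$ meets $I$, or if no two assumptions outside $D(\rho)$ clash. This property is decidable in polynomial time and is preserved by refinement.

\emph{The choices $\rho$ leading to any leaf of a search tree are settled.} By induction along the branch, every rejected assumption lies in $D(\rho)$. For the initial labelling and for transitions on selected assumptions, this is (i). When $\beta$ is propagated, its attackers are already rejected, so the newly rejected assumptions lie in $D(\rho)$ by (ii).

If the leaf is terminal, then all assumptions outside $D(\rho)$ are IN, so no two clash. If it is hopeless, then some MUST\_OUT $\beta$ has only rejected attackers. Propagation creates no MUST\_OUT labels, so $\beta\att\alpha$ for some $\alpha\in I$. Then $\alpha\in D(\rho)$ by (ii).

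Taking $Q$ to mean settled, the $Q$-rank $r$ of $(\emptyset,\emptyset)$ is therefore at most $\log\opt(\F)$. Select as in Lemma~\ref{lem:rank} until $\rho(\Lab)$ is settled or a leaf is reached. This stage ends in at most $(n+1)^r$ nodes.

\emph{Below each of these nodes, $2\cdot3^{n/3}$ leaves suffice.} While some BLANK $\gamma$ has an attacker $\beta$ whose attackers are all rejected, select $\gamma$. The left child is hopeless because of $\beta$, so we continue on the right. This creates at most $n$ leaves.

Suppose that we then stand at a node $\Lab$ that is not a leaf. Its set of rejected assumptions satisfies (i) for $\rho(\Lab)$, by Lemma~\ref{lem:invariants}. It also satisfies (ii): the assumption $\gamma$ there is not BLANK, as the loop has ended, and is not IN, as $\Lab$ is not hopeless. So $D(\rho(\Lab))$ contains only rejected assumptions. Since $\rho(\Lab)$ is settled, no two BLANK assumptions clash. Lemma~\ref{lem:clashfree} now applies, and $n+3^{n/3}\le2\cdot3^{n/3}$.
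\end{proof}

\begin{corollary}\label{cor:tight}
A heuristic running in time $n^{O(\log n)}$ produces at most $3^{n/3+O(\log^2n)}$ leaves whenever $\opt(\F)\le n$. For each $\varepsilon>0$ and all large $n$, the cases $\opt(\F)\le n$ and $\opt(\F)\ge3^{(1/3+\varepsilon)n}$ can be distinguished in time $n^{O(\log n)}$.
\end{corollary}

\begin{proof}
Test whether the rank $r$ in the preceding proof is at most $\log n$. If not, then $\opt(\F)>n$, and we may select arbitrarily. If so, that proof yields a tree with at most $2(n+1)^{\log n}3^{n/3}$ leaves.
\end{proof}

\subsection{An Additional Pruning Test}

The walk in Lemma~\ref{lem:walk} reaches labellings in which a rejected assumption would have been propagated, had it still been BLANK. The \emph{pruned algorithm} backtracks at such nodes. That is, it also abandons a node if some UNDEC assumption has only blocked attackers.

\begin{proposition}\label{prop:pruned}
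The pruned algorithm records exactly the preferred extensions. With a deterministic heuristic running in time $n^{O(1+\log\opt(\F))}$, it visits at most $(n+1)^{\log\opt(\F)}$ leaves.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:correct}, the test never applies on the branch to a preferred extension. So the output is unchanged.

For $\rho=(I,X)$, let $Y(\rho)$ be the least closed set $Y\supseteq I$ that contains every assumption whose attackers all clash with members of $Y$. Let $Z(\rho)$ consist of the $\gamma$ such that $\gamma\att\gamma$, or $\Cl(\gamma)$ meets $X$, or $\gamma$ clashes with a member of $Y(\rho)$. Call $\rho$ \emph{decided} if one of the following holds:
\begin{itemize}
\item $Y(\rho)\cap Z(\rho)\ne\emptyset$;
\item $Y(\rho)\cup Z(\rho)=\A$;
\item some attacker of a member of $Y(\rho)$ has all its attackers in $Z(\rho)$.
\end{itemize}
This property is decidable in polynomial time and is preserved by refinement.

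Let $\rho$ be the choices leading to a leaf of an optimal unpruned tree. By induction along the branch, all IN assumptions lie in $Y(\rho)$ and all rejected ones in $Z(\rho)$. The second condition holds if the leaf is terminal, and the third if it is hopeless. So, with $Q$ meaning decided, $(\emptyset,\emptyset)$ has $Q$-rank at most $\log\opt(\F)$.

By Lemma~\ref{lem:rank}, it remains to show that $\rho(\Lab)$ is not decided when the pruned algorithm branches at $\Lab$. Consider an assumption whose attackers are all blocked in $\Lab$. It is neither OUT nor BLANK, by Lemma~\ref{lem:invariants}(b) and (e). It is neither MUST\_OUT nor UNDEC, since the node is not abandoned. So it is IN. Hence $Y(\rho(\Lab))$ and $Z(\rho(\Lab))$ are exactly the IN and the rejected assumptions. These are disjoint, and $\Lab$ is neither terminal nor hopeless. All three conditions therefore fail.
\end{proof}

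The test never applies to the mutually attacking pairs of Theorem~\ref{thm:worst}, so the overall worst case remains $\Theta(3^{n/2})$.

\section{Related Work}\label{sec:related}

In \cite{KCT19}, Karamlou et al.\ introduced the algorithm studied here, adapting the labelling algorithms of Nofal, Atkinson and Dunne \cite{NAD16} for abstract argumentation. Their lower bound for enumeration rests on the difficulty of finding extensions. In our hard frameworks, by contrast, the only preferred extension is evident, and the whole difficulty lies in the selection of assumptions. We know of no earlier hardness result for selection in these algorithms.

For abstract argumentation frameworks, Ulbricht \cite{Ulb21} proved that there are at most $3^{n/2}$ complete extensions, as Baumann and Strass had conjectured. Disjoint mutual attacks are the standard extremal example, and we reuse it in Theorem~\ref{thm:worst}. Our upper bound has to count more, since leaves need not be complete or even admissible. Preferred extensions of abstract frameworks can be enumerated in time $3^{n/3}n^{O(1)}$, and Gaspers and Li \cite{GL19} give faster algorithms when few arguments lie on 2-cycles. Theorem~\ref{thm:worst} shows that no heuristic brings the labelling algorithm down to that bound.

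Liberatore \cite{Lib06} showed that choosing an optimal branching variable in DPLL is $\Delta_2^p[\log n]$-hard. That result concerns exact optimality. For approximation, Beame and Pitassi \cite{BP96} find a tree-like refutation in time quasi-polynomial in the sizes of the formula and of its smallest such refutation. De Rezende \cite{dR21} showed that this is essentially optimal under ETH. Atserias and M\"uller \cite{AM20} obtained an NP-hard gap between polynomial and exponential size for general resolution, whose proofs are not trees. Theorem~\ref{thm:main} gives such a gap for a backtracking procedure, and Corollary~\ref{cor:tight} shows that its exponent cannot be raised unless NP has quasi-polynomial-time algorithms.

Several of our tools are borrowed. The rank method is due to Ehrenfeucht and Haussler \cite{EH89}, and probing a backtracking tree along a random branch goes back to Knuth \cite{Knu75}. The exchange argument in Lemma~\ref{lem:matchable} follows the alternating-path technique for semi-matchings \cite{HLLT06}. Lemma~\ref{lem:clashfree} uses the standard analysis of branching rules \cite{FK10}. The additional pruning test mirrors the condition on undecided arguments in complete labellings \cite{Cam06}; our contribution there is its effect on the cost of selection.

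\section{Conclusions and Future Work}\label{sec:conclusions}

We determined the limits of assumption selection in the corrected backtracking algorithm for preferred extensions of bipolar ABA. Its worst case is $\Theta(3^{n/2})$ leaves under every heuristic. When $n$ leaves suffice, the best exponential base attainable by a quasi-polynomial-time heuristic is $3^{1/3}$, assuming $\mathsf{NP}\not\subseteq\mathsf{RQP}$. One additional pruning test reduces the cost on these frameworks to quasi-polynomial.

Our matching heuristic takes quasi-polynomial time, and we do not know whether a polynomial-time heuristic attains the same base. The set-stable algorithm of \cite{KCT19} treats rejected assumptions differently and would need its own analysis. Our results are worst-case bounds, and the practical value of the pruning test for bipolar ABA remains to be measured.

\end{document}
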